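# Optimality of Uniform Audits Through Counting in Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

An agency that grants a resource to every applicant scoring above a threshold invites false reports, and it can usually audit only a few of them. Estornell, Das, and Vorobeychik (2021) showed that spreading the audits uniformly over the suspicious reports minimizes the largest expected gain from lying.

We give a short, self-contained proof of this theorem. Adding up the incentive constraints of any policy bounds from below the expected number of suspicious agents it audits. The budget bounds the same number from above, and uniform auditing meets both bounds exactly. The argument treats discrete and continuous features together and holds for every score function, prior, budget, and fine. It also gives the optimal value and identifies properties that all optimal policies share.

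## 1 Introduction

Eligibility for a loan or a social service is often decided by a score computed partly from what applicants say about themselves. An applicant who falls short of the cutoff may be tempted to say something else. Audits and fines discourage this, but caseworkers have limited time, so the agency must choose which claims to check.

Work on *strategic classification* commonly models manipulation as carrying a direct cost (Hardt et al. 2016). Estornell, Das, and Vorobeychik (2021), henceforth EDV, instead let the cost arise from the risk of an audit. Their main result (their Theorem 2) is that under threshold allocation a policy called UNIFORM minimizes the incentive to lie. Their argument observes that UNIFORM treats all suspicious reports alike and wastes none of its budget, and then reasons about changes to its audit weights. They sketch this for discrete types, note that continuous types need different technical details, and defer full proofs to a supplement. Our comparison is with the argument in their main text. Estornell et al. (2023) subsequently studied audits that encourage recourse. Das, Yu, and Zhang (2026, Section 5.2) recover uniform auditing from a water-filling solution for a continuum of agents with finitely many types. In their model the distribution of truthful reports is deterministic, whereas EDV's principal faces a random profile and may respond differently to each realization.

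We prove EDV's theorem in their finite-population model. We keep their two observations about UNIFORM, and replace the reasoning about modified policies by a single count of expected audits, inequality (3) below. This removes both the perturbation step and the distinction between discrete and continuous types. The only tools are independence and linearity of expectation.

The counting idea comes from auction theory. It is the elementary, necessary half of the feasibility conditions for reduced-form auctions (Maskin and Riley 1984; Matthews 1984; Border 1991), extended to several units by Alaei et al. (2012) and Che, Kim, and Mierendorff (2013). Closest to our use, Erlanson and Kleiner (2024, inequality (6)) apply it to a limited supply of audits and combine it with incentive constraints, in a problem where the principal also designs the allocation. Ertemel (2026) similarly adds up required audit probabilities, one profile at a time, in claims problems. Our contribution is the observation that one such inequality, for the set of suspicious types, proves EDV's theorem outright. We derive it directly and rely on none of these results.

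## 2 Preliminaries

We use EDV's threshold model. There are $n$ agents. The *type* $\mathbf a=(\mathbf x,\mathbf z)$ of an agent consists of features $\mathbf x$ known to the principal and self-reported features $\mathbf z$. Features may be discrete or continuous. Types are i.i.d. from a commonly known prior $D$ with mass or density function $h$, and true types lie in $T=\{\mathbf a:h(\mathbf a)>0\}$.

A score function $f$ and a threshold $\theta$ determine who qualifies: let $\alpha(\mathbf a)=1$ if $f(\mathbf a)\ge\theta$, and $\alpha(\mathbf a)=0$ otherwise. The principal has an integer audit budget $B\ge0$ and imposes a fine $c\ge0$. Play proceeds as follows.

1. The principal commits to an *audit policy* $\phi$. Given a profile of reports $\mathcal A'$, it audits agent $i$ with probability $\phi_i(\mathcal A')\in[0,1]$. At most $B$ agents are audited, so $\sum_i\phi_i(\mathcal A')\le B$.
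2. The true profile $\mathcal A=(\mathbf a_1,\dots,\mathbf a_n)$ is drawn. Agent $i$ sees only $\mathbf a_i=(\mathbf x_i,\mathbf z_i)$ and reports some $(\mathbf x_i,\mathbf z_i')$.
3. An agent who lied and is audited has utility $-c$. Any other agent has utility $\alpha(\mathbf a')$, where $\mathbf a'$ is that agent's report.

Policies need not be symmetric across agents. As usual with continuous features, the policies and the set $U$ of Definition 3 are understood to be measurable.

**Definition 1** ($\varepsilon$-BNIC). For $\varepsilon\ge0$, a policy is *$\varepsilon$-Bayes-Nash incentive compatible* if no agent, of any type in $T$, can gain more than $\varepsilon$ in expectation by lying while the others are truthful.

**Definition 2** (Optimal). A policy is *optimal* if, for some $\varepsilon^*$, it is $\varepsilon^*$-BNIC and no policy is $\varepsilon$-BNIC with $\varepsilon<\varepsilon^*$.

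When the others are truthful, an agent $i$ who reports $\mathbf a'$ is audited with probability

$$q_i^\phi(\mathbf a')=\mathbb E_{\mathcal A_{-i}}\big[\phi_i(\mathbf a',\mathcal A_{-i})\big].$$

Type $\mathbf a$ therefore gains $\alpha(\mathbf a')-\alpha(\mathbf a)-(\alpha(\mathbf a')+c)\,q_i^\phi(\mathbf a')$ from the lie $\mathbf a'$. Call the lie *upward* if $f(\mathbf a)<\theta\le f(\mathbf a')$. An upward lie gains exactly

$$1-(1+c)\,q_i^\phi(\mathbf a'),\tag{1}$$

and any other lie gains at most $0$.

## 3 Optimality of Uniform Audit Policies

Following EDV, we distinguish the two kinds of report that an upward lie can produce.

**Definition 3** (Suspicious). A report outside $T$ is a *sure-lie*. A report is *suspicious* if it belongs to

$$U=\{(\mathbf x,\mathbf z')\in T:\ f(\mathbf x,\mathbf z)<\theta\le f(\mathbf x,\mathbf z')\text{ for some }(\mathbf x,\mathbf z)\in T\}.$$

We write $G(\mathcal A')$ for the set of agents whose reports in $\mathcal A'$ are suspicious, and $p=D(U)$.

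**Definition 4** (UNIFORM). If $\mathcal A'$ contains no sure-lie, audit a uniformly random subset of $G(\mathcal A')$ of size $\min(B,|G(\mathcal A')|)$. Otherwise, audit the first agent who reported a sure-lie, provided $B\ge1$.

Auditing a sure-lie exclusively follows EDV's proof and keeps the policy within budget. Their displayed definition also continues to audit the suspicious agents in that event. For $B\ge1$ both versions audit a lone liar with the same probability, so they create the same incentives.

A small example shows why it helps to count over all profiles at once.

**Example 1.** Let $n=2$ and $B=1$. Suppose the only feature is a self-reported $z$, uniform on $\{0,1,2\}$, with $f(z)=z$ and $\theta=1$. Then $U=\{1,2\}$, and UNIFORM audits a suspicious report with probability $\frac13+\frac23\cdot\frac12=\frac23$. Now change the policy whenever both reports are suspicious: audit agent 1 if the reports agree and agent 2 if they differ. Each suspicious report is still audited with probability $\frac23$. Audit weight removed at one profile can thus be restored at another, and a perturbation argument must control every combination of such changes.

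No combination of changes, however, can raise the expected *total* number of suspicious agents audited, because UNIFORM maximizes that number at every truthful profile. A better policy would have to audit every suspicious report more often, and so would have to raise this total.

**Theorem 1** (EDV, Theorem 2). *Under threshold allocation, UNIFORM is optimal for all $f$, $\theta$, $D$, $n$, $B$, and $c$.*

*Proof.* If $B=0$ there is only one policy, so let $B\ge1$. Among $n-1$ truthful agents, the number with suspicious reports is $K\sim\mathrm{Bin}(n-1,p)$. Hence UNIFORM audits every suspicious report, from every agent, with the same probability

$$q=\mathbb E\Big[\min\Big(1,\frac{B}{K+1}\Big)\Big].$$

An upward lie that is not suspicious is a sure-lie, and is audited with probability $1$. By (1), UNIFORM is $\varepsilon^*$-BNIC for

$$\varepsilon^*=\max\{0,\ 1-(1+c)q\}.\tag{2}$$

If $\varepsilon^*=0$ we are done. Otherwise $q=(1-\varepsilon^*)/(1+c)<1$. This forces $p>0$, since $p=0$ would give $K=0$ and $q=1$.

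Let $\phi$ be any $\varepsilon$-BNIC policy. Every report in $U$ is an upward lie for some type in $T$, so (1) gives $q_i^\phi\ge(1-\varepsilon)/(1+c)$ on $U$ for every $i$. Integrating over $U$ and summing over $i$,

$$np\,\frac{1-\varepsilon}{1+c}\ \le\ \sum_{i=1}^n\int_U q_i^\phi\,dD\ =\ \mathbb E\Big[\sum_{i\in G(\mathcal A)}\phi_i(\mathcal A)\Big]\ \le\ \mathbb E\big[\min(B,|G(\mathcal A)|)\big].\tag{3}$$

The equality holds because $\mathbf a_i$ is independent of $\mathcal A_{-i}$, so that $\int_U q_i^\phi\,dD=\mathbb E[\mathbf 1\{\mathbf a_i\in U\}\,\phi_i(\mathcal A)]$. The last inequality holds because each $\phi_i$ is at most $1$ and their sum is at most $B$.

For UNIFORM with $\varepsilon=\varepsilon^*$, both inequalities in (3) are equalities. The first is tight because $q_i^\phi=q$ on $U$. The second is tight by Definition 4, as a truthful profile contains no sure-lie. The right-hand side of (3), which does not depend on the policy, therefore equals $np(1-\varepsilon^*)/(1+c)$. Since $p>0$, (3) yields $\varepsilon\ge\varepsilon^*$. ∎

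**Remark 1.** The restriction of true types to $T$ is the convention in EDV's definitions of minimum and suspicious types, and the theorem needs it. Without it, an impossible type below the threshold could report a qualifying type in $T\setminus U$, which UNIFORM never audits.

## 4 Verification of Optimal Policies

EDV also ask how large the smallest achievable incentive to lie is. Equation (2) recovers the binomial expression in the proof of their Theorem 11, truncated at zero. The count in (3) gives it a direct reading: $q$ is the expected number of audits that can be spent on suspicious agents, divided by the expected number of such agents.

**Corollary 1.** *Let $B\ge1$. If $p=0$, then $\varepsilon^*=0$. Otherwise, with $N\sim\mathrm{Bin}(n,p)$,*

$$\varepsilon^*=\max\Big\{0,\ 1-(1+c)\,\frac{\mathbb E[\min(B,N)]}{np}\Big\}.$$

*Proof.* If $p=0$, then $q=1$. For any $p$, the last three expressions in (3) coincide under UNIFORM, which gives $npq=\mathbb E[\min(B,N)]$. Substitute into (2). ∎

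Example 1 shows that UNIFORM need not be the only optimal policy. When exact truthfulness is out of reach, however, every optimal policy has the two properties used in the proof.

**Corollary 2.** *Let $B\ge1$ and $\varepsilon^*>0$, and let $\phi$ be optimal. Then $q_i^\phi(\mathbf a)=q$ for every $i$ and $D$-almost every $\mathbf a\in U$. Moreover, $\sum_{i\in G(\mathcal A)}\phi_i(\mathcal A)=\min(B,|G(\mathcal A)|)$ almost surely.*

*Proof.* The policy is $\varepsilon^*$-BNIC, and for $\varepsilon=\varepsilon^*$ the two ends of (3) agree. Each inequality in (3) was obtained by integrating pointwise inequalities, so these must be equalities almost everywhere. ∎

## 5 Conclusion

Uniform auditing is optimal under threshold allocation because it attains equality in a counting bound that every policy obeys. Once the fine, budget, and number of agents are fixed, the score function and the prior enter this bound only through the probability $p$ of a suspicious type.

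The proof uses the fact that every upward lie is worth the same before auditing. This fails in EDV's top-$k$ setting, where the value of a lie depends on the other reports, and we make no claim about that setting. A natural question is whether counting over several sets of reports can sharpen their approximation guarantee there.
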